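# Minimum Filling Edge Sets for Causal Bayesian Networks under Conditioning in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning a causal Bayesian network on a set $C$ of variables creates dependencies that the remaining subgraph does not show. Xie, Guo and Sun (2025) characterized the edges needed to restore an $\mathcal I$-map once a topological order has been fixed. Their edge set is minimal under inclusion, but it can have quadratic size for every order when a linear number of edges suffices. We compute an $\mathcal I$-map with the fewest edges among all DAGs that retain the causal edges. The running time is $(\kappa+2)^{O(\sqrt\kappa)}n^{O(1)}$, where $n$ is the number of vertices and $\kappa$ counts only the added edges that are not directly forced by a v-structure. For any fixed number of conditioning variables, it improves to $2^{O(\sqrt\kappa)}n^{O(1)}$. The problem is NP-hard already for one conditioning variable. The first bound extends the Fomin–Villanger theorem on minimum fill-in to graphs with prescribed edge directions.

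**Keywords:** causal Bayesian network, conditioning, minimum $\mathcal I$-map, selection bias, subexponential algorithm

## 1. Introduction

A Bayesian network (BN) attaches a random variable to each vertex of a directed acyclic graph (DAG) $\vec G=(V,\vec E)$. Its family $\mathcal P(\vec G)$ consists of the distributions of the form
$$P(x_V)=\prod_{w\in V}P(x_w\mid x_{\mathbf{pa}(w)}).$$
Suppose the variables in $C\subseteq V$ are observed at fixed values, and put $R=V\setminus C$. The resulting conditional distributions form a family $\mathcal P(\vec G)^C$. They need not factorize along the induced subgraph $\vec G_R$.

**Motivations.** Xie, Guo and Sun (2025) repair $\vec G_R$ by adding edges and reversing none, so that the original edges keep their causal meaning. Their main result (Theorem 18) assumes faithfulness and starts from a topological order $\alpha$ of $\vec G$. It identifies the inclusion-minimal set $\triangle^\alpha$ of edges, directed along $\alpha$, that turns $\vec G_R$ into an $\mathcal I$-map. Their reverse order search computes this set in polynomial time.

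That result does not say how to choose the order. The choice matters, since every extra binary parent doubles a conditional probability table. We therefore ask for the smallest possible set of added edges.

**Solution via Constrained Elimination.** We express the question as a vertex elimination problem in which some edges have prescribed directions. An optimal solution decomposes into pieces that can each be described by $O(\sqrt\kappa)$ vertices from a short list and a constant number of other vertices. Dynamic programming over these descriptions finds the optimum.

**Illustrative Example.** Even the best topological order of $\vec G$ can be far from optimal.

**Example 1** *Let $R=\{a,b_1,\dots,b_r\}$ and $C=\{c_i,d_i:1\le i\le r\}$, with edges $a\to c_i\leftarrow b_i$ and $b_i\to d_i\to a$. Every topological order $\alpha$ of $\vec G$ puts $a$ after all the $b_i$. By Proposition 2 below, $\vec G_R+\triangle^\alpha$ is then complete. It has $\binom{r+1}2$ edges and, for binary variables, $2^{r+1}-1$ parameters. The $r$ edges $a\to b_i$ already give an $\mathcal I$-map, with $2r+1$ parameters. If the $d_i$ are deleted, both outcomes arise from topological orders of $\vec G$.*

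**Our Contributions.**

- We compute a minimum set of added edges in time $(\kappa+2)^{O(\sqrt\kappa)}n^{O(1)}$ for arbitrary $\vec G$ and $C$ (Theorem 3(a)). The parameter $\kappa$ excludes the $m_0$ edges directly forced by v-structures. For comparison, branching on the direction of each new edge takes $2^{m_0+\kappa}n^{O(1)}$ time.
- We obtain the bound $2^{O(\sqrt\kappa)}n^{O(1)}$ when $|C|$ is bounded (Theorem 3(b)). This covers the usual setting of one selection variable.
- We prove NP-hardness for $|C|=1$. We also show that choosing the best $\triangle^\alpha$ contains the directed feedback vertex set problem with the same parameter (Proposition 13).

**Related Works.** Webb et al. (2018) build DAGs for posterior distributions by a greedy elimination heuristic. Van Oostrum et al. (2022) give conditions for such DAGs to be valid. Neither computes the minimum considered here. Eiben et al. (2018) constrain elimination orders by a partial order, with width as the objective.

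The closest algorithmic result is by Fomin and Villanger (2013). They decide in time $2^{O(\sqrt k\log k)}+n^{O(1)}$ whether $k$ added edges can make an undirected graph chordal. This *minimum fill-in* problem is a special case of ours, and we use their algorithm as a subroutine. We also adopt their plan, based on Bouchitté and Todinca (2001), of listing nearly complete sets for a dynamic program. Their analysis concerns minimal triangulations, which do not suffice here (Remark 4). Other borrowed ideas are credited where they are used.

**A Remark on the Prerequisite.** We assume that $\vec G$ is known. The algorithms use only the graph and the set $C$.

Section 2 reviews elimination orders, and Section 3 states the main theorem. Section 4 describes optimal solutions, Section 5 gives the algorithms, and Section 6 treats hardness. Section 7 concludes. Proofs are in the appendices.

## 2. Review of Elimination Orders

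Let $U$ be an undirected graph on a set $A$. For $X\subseteq A$, let $N(X)$ be the set of vertices outside $X$ with a neighbor in $X$, and let $N[X]=X\cup N(X)$. Neighborhoods, paths and connectivity refer to $U$ unless another graph is named.

Given a linear order $\pi$ of $A$, join $x$ and $y$ in $U^\pi$ if some $x$–$y$ path has all its interior vertices later than both ends. This is the graph obtained by eliminating the vertices from last to first (Rose et al., 1976). Its edges outside $U$ are *fill edges*, and their number $\varphi(\pi)$ is the *fill* of $\pi$.

Let $T_v$ be the component of $v$ in the subgraph induced by $v$ and all later vertices. Put $K_v=N(T_v)\cup\{v\}$. The following facts are standard (Rose et al., 1976; Liu, 1990).

- **(E1)** The set $K_v$ consists of $v$ and its earlier neighbors in $U^\pi$. It is a clique of $U^\pi$, so $U^\pi$ is chordal. If $H\supseteq U$ is any graph on $A$ in which the earlier neighbors of every vertex form a clique, then $U^\pi\subseteq H^\pi=H$.
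- **(E2)** There is a rooted *elimination forest* on $A$ in which $T_v$ consists of $v$ and the vertices below it. Every forest edge belongs to $U^\pi$, and $K_v$ lies on the path from the root to $v$. The leaves are the vertices with no later neighbor.
- **(E3)** If $e\in K_w$, then $e\in K_p$ for every $p$ on the forest path from $e$ to $w$.

We also use the fact that, in a chordal graph, each edge of a cycle forms a triangle with some vertex of that cycle.

## 3. Minimum Filling Edge Set

Write $\mathcal I(\vec H)$ for the set of d-separations of a DAG $\vec H$. Let $\mathcal I(\vec G)^C$ consist of the triples $\langle X,Y\mid Z\rangle$ of disjoint subsets of $R$ such that $Z\cup C$ d-separates $X$ and $Y$ in $\vec G$.

**Definition 1 (Filling edge set)** *A set $F$ of new directed edges is a filling edge set if $\vec G_R+F$ is a DAG and $\mathcal I(\vec G_R+F)\subseteq\mathcal I(\vec G)^C$. It is minimum if no filling edge set has fewer edges.*

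Such a DAG is an $\mathcal I$-map of $\mathcal P(\vec G)^C$. Under faithfulness the converse also holds (Xie et al., 2025, Proposition 5).

Let $A$ be the set of ancestors of $C$ that lie in $R$. Define $U$ on $A$ by joining two vertices whenever both belong to $\{w\}\cup\mathbf{pa}(w)$ for some $w\in A\cup C$. Let $D$ be the edge set of $\vec G_A$, and put
$$m_0=|E(U)|-|D|.$$
Thus $m_0$ counts the pairs in $R$ that are the ends of a v-structure with collider in $A\cup C$. Xie et al. call these v-structures C-configurations.

More generally, an *instance* $(U,D)$ is a graph together with an acyclic orientation $D$ of some of its edges. An order is *admissible* if $x$ precedes $y$ for all $(x,y)\in D$. It is *optimal* if its fill is least among admissible orders. We denote this least fill by $\kappa=\kappa(U,D)$.

For admissible $\pi$, let $F^\pi$ be the set of edges of $U^\pi$, directed along $\pi$, that are not in $D$. The next statement recasts Theorem 18 of Xie et al. so that it covers all orders of $\vec G_R$.

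**Proposition 2 (Transformation)** *The inclusion-minimal filling edge sets are exactly the sets $F^\pi$ with $\pi$ admissible, and $|F^\pi|=m_0+\varphi(\pi)$. If $\alpha$ is a topological order of $\vec G$, then $\triangle^\alpha=F^\pi$ for $\pi=\alpha|_A$.*

A minimum filling edge set therefore has $m_0+\kappa$ edges. Our main result is the following.

**Theorem 3 (Optimal filling)** *Let $\vec G$ be a DAG on $n$ vertices and let $C\subseteq V$. A minimum filling edge set can be computed deterministically*

*(a) in time $(\kappa+2)^{O(\sqrt\kappa)}n^{O(1)}$;*

*(b) in time $2^{O(\sqrt\kappa)}n^{O(1)}$ if $|C|\le c$, where both implied constants depend only on $c$.*

The two parts follow from Proposition 2 together with Propositions 9 and 12, respectively.

**Remark 4** *For $a_1\to a_2\to z\leftarrow b_2\leftarrow b_1$ and $C=\{z\}$, the graph $U$ is a path. It is already chordal, yet $\kappa=1$. Hence an optimal order need not give a minimal triangulation of $U$.*

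## 4. Structure of an Optimal Order

Fix an instance $(U,D)$. A vertex set is *closed* if it contains all $D$-children of its members. A *sink of $S$* is a vertex of $S$ with no $D$-child in $S$. We write $\mathbf{An}(S)$ for $S$ together with its $D$-ancestors.

**Definition 5 (Block)** *A block is a nonempty, connected, closed vertex set.*

For an admissible order, every $T_v$ is a block. This uses the fact that each constraint in $D$ lies along an edge of $U$.

Fix an optimal order $\pi$. We decompose its elimination forest recursively, starting from the components of $U$. Given $X=T_{v_1}$, take a maximal downward path $v_1,\dots,v_m$ in the forest such that $N(T_{v_{i+1}})=K_{v_i}$ for all $i<m$. Put
$$W=\{v_1,\dots,v_m\},\qquad \Omega=K_{v_m}=N(X)\cup W.$$
The components $X_1,\dots,X_r$ of $X\setminus W$ are again sets of the form $T_v$, and we decompose them in turn. We call each $X$ obtained in this way a *canonical block*, and $W$ its *head*.

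If $X_i$ hangs from $v_j$, then $N(X_i)\subseteq K_{v_j}$. Together with the maximality of the path, this gives
$$N(X_i)\subsetneq\Omega\qquad(1\le i\le r).\tag{1}$$

**Proposition 6 (Tightness)** *Let $k\ge\kappa$ and $t=\lceil\sqrt{2k}\rceil$. Let $X$ be a canonical block with head $W$.*

*(a) One can choose at most $t+2$ components of $U-N[X]$ so that every sink of $N(X)$ has a neighbor in one of them. In particular, every such sink has a neighbor outside $N[X]$.*

*(b) If $a$ is a sink of $W$ and $b\in\Omega\setminus N[a]$, then $a,b\in N(X_i)$ for some $i$.*

It suffices to list the canonical blocks and their heads among a moderate number of candidates.

**Lemma 7 (Recursion)** *Suppose we are given a family $\mathcal F$ of blocks and a list of candidate heads for each. In time polynomial in $n$ and the sizes of the lists, one can either report failure or return an admissible order. If the lists contain all canonical blocks and heads of some optimal order, an optimal order is returned.*

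## 5. Finding a Minimum Filling Edge Set

### 5.1 An Arbitrary Conditioning Set

We describe canonical blocks relative to a known *reference order*, which need not be admissible.

**Proposition 8 (Listing)** *Let $k,\ell\ge1$. Suppose we are given an order $\sigma$ with fill at most $k$ whose elimination forest has at most $\ell$ leaves. In time $(k\ell+1)^{O(\sqrt k)}n^{O(1)}$, one can construct lists that contain all canonical blocks and heads whenever $\kappa\le k$.*

We obtain reference orders by iterative compression (Reed et al., 2004), imposing the directions in $D$ one at a time. Two rules keep the number of leaves small.

- **Rule 1.** Delete a vertex that has no $D$-child and whose neighborhood is a clique.
- **Rule 2.** If nonadjacent vertices $a,b$ have more than $k$ nonadjacent pairs of common neighbors, add the undirected edge $ab$.

Rule 1 is the elimination step of Dor and Tarsi (1992). Rule 2 is a forced-edge rule of the kind used by Kaplan et al. (1999). Below, $D_i$ denotes the first $i$ elements of $D$ in any fixed enumeration.

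**Algorithm 1** Find an optimal order

*Input:* An instance $(U,D)$ and an integer $k\ge1$.
*Output:* An optimal order, or rejection if $\kappa>k$.

1. Ignoring $D$, find an order $\sigma$ with fill at most $k$ by the algorithm of Fomin and Villanger (2013). Reject if none exists.
2. For $i=0,\dots,|D|$:
   1. Apply Rules 1 and 2 exhaustively to a copy of $(U,D_i)$.
   2. Apply Proposition 8, with the restriction of $\sigma$ as reference, and then Lemma 7. Reject on failure.
   3. Append the deleted vertices in reverse order of deletion. Reject if the resulting order has fill greater than $k$ on $U$. Otherwise let it replace $\sigma$.
3. Return $\sigma$.

**Proposition 9** *Algorithm 1 is correct for every instance and runs in time $(k+1)^{O(\sqrt k)}n^{O(1)}$. Trying $k=1,2,\dots$ finds an optimal order in time $(\kappa+2)^{O(\sqrt\kappa)}n^{O(1)}$.*

### 5.2 A Conditioning Set of Bounded Size

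When $C$ is small, the elimination forest consists of a few paths, and blocks can be grown along them.

For $B\subseteq A$, let $\langle B\rangle$ be the largest closed set $Z$ with $N[Z]\subseteq B$. A block $X$ is *saturated* if $X=\langle N[X]\rangle$. A vertex $v\in N(X)$ is *available* for $X$ if all its $D$-children lie in $X$.

A block is saturated exactly when every available vertex has a neighbor outside $N[X]$. For the nontrivial direction, consider a sink of $\langle N[X]\rangle\setminus X$. By Proposition 6(a), canonical blocks are saturated.

**Definition 10 (Step and price)** *Let $v$ be available for a saturated block $X$. The step at $v$ replaces $X$ by*
$$X^v=\langle N[X]\cup N[v]\rangle.$$
*Each $p\in N[v]\setminus N[X]$ enters at this step, at price $|N(X)\setminus N(p)|$. Let $\mathcal R_k(X)$ be the family of blocks reachable from $X$ by zero or more steps whose entering vertices have total price at most $k$.*

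We have $X\cup\{v\}\subseteq X^v\subseteq N[X\cup\{v\}]$. It follows that $X^v$ is a saturated block with $N[X^v]=N[X]\cup N[v]$. At least one vertex enters at every step.

**Proposition 11 (Counting)** *Let $k\ge1$. Suppose $U$ has an order with fill at most $k$ and at most $\ell$ leaves. Then $|\mathcal R_k(X)|\le 2^{O(\sqrt k)}n^2$ for every saturated block $X$, with an implied constant depending only on $\ell$.*

**Proposition 12** *For fixed $c$, an optimal order of an instance arising from $(\vec G,C)$ with $|C|\le c$ can be found in time $2^{O(\sqrt\kappa)}n^{O(1)}$.*

## 6. Hardness of Choosing the Added Edges

**Proposition 13**

*(a) Given an undirected graph, one can construct in polynomial time a pair $(\vec G,C)$ for which $\kappa$ is its minimum fill-in.*

*(b) Finding a minimum filling edge set is NP-hard even when $|C|=1$.*

*(c) Given a loopless digraph $\Gamma$, one can construct in polynomial time a pair $(\vec G,C)$ with $\kappa=0$ for which $\min_\alpha|\triangle^\alpha|-m_0$ is the least number of vertices whose deletion makes $\Gamma$ acyclic. Here $\alpha$ ranges over the topological orders of $\vec G$.*

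By (a), an asymptotically smaller exponent in Theorem 3(a) would also improve the bound of Fomin and Villanger.

Part (c) explains why we optimize over orders of $\vec G_R$. A path through a conditioned vertex can impose an order on two vertices that are nonadjacent in $U$. Such a constraint is unnecessary for an $\mathcal I$-map, and it can prevent the sets $T_v$ from being closed under the constraints. When $C$ has no children in $R$, these extra constraints do not arise, and Theorem 3 also finds a smallest $\triangle^\alpha$.

## 7. Discussion and Future Work

The sparsest $\mathcal I$-map that retains the causal edges can be found in time subexponential in $\kappa$. The dependence on everything else, including the number of directly forced edges, is polynomial. As in the construction of Xie et al., the added edges have no causal interpretation.

These are worst-case guarantees, and we report no experiments. The polynomial factors have high degree, and in Theorem 3(b) that degree depends on $c$. It would be useful to reduce them. Another direction is to allow marginalization together with conditioning.

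## Appendix A. Symbol List

| Symbol | Meaning | Section |
|---|---|---|
| $U^\pi$, $\varphi(\pi)$ | elimination graph and fill | 2 |
| $T_v$, $K_v$ | subtree and clique at $v$ | 2 |
| $(U,D)$ | graph and prescribed directions | 3 |
| $m_0$, $\kappa$ | number of directly forced edges; optimal fill | 3 |
| $X$, $W$, $\Omega$ | canonical block, its head, and $N(X)\cup W$ | 4 |
| $\langle B\rangle$, $\mathcal R_k(X)$ | largest closed $Z$ with $N[Z]\subseteq B$; reachable blocks | 5.2 |

## Appendix B. Proofs of Claims in Section 3

### B.1 Proof of Proposition 2

Let $\vec H\supseteq\vec G_R$ be a DAG on $R$ with topological order $\alpha$. Then $\pi=\alpha|_A$ is admissible. Write $\mathrm{pre}(v)$ for the vertices of $R$ before $v$.

The model $\mathcal I(\vec G)^C$ is a semigraphoid. By Verma and Pearl (1988), it contains $\mathcal I(\vec H)$ if and only if
$$v\perp \mathrm{pre}(v)\setminus\mathbf{pa}_{\vec H}(v)\ \mid\ \mathbf{pa}_{\vec H}(v)\cup C\quad\text{in }\vec G\tag{2}$$
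for every $v\in R$. By Lauritzen et al. (1990), this is separation in the moral graph of the smallest ancestral set containing the vertices involved. That set is $\mathrm{pre}(v)\cup\{v\}\cup A\cup C$.

If $v\notin A$, then $v$ has no child in this set. Its moral neighbors are its parents, so (2) holds.

Now let $v\in A$, and delete $C$ from the moral graph. Statement (2) says that $\mathbf{pa}_{\vec H}(v)$ contains every vertex of $\mathrm{pre}(v)$ reachable from $v$ through later vertices of $A$. The moral edges produced by vertices of $A\cup C$ and their parents are exactly the edges of $U$. All other moral edges have both ends in $\mathrm{pre}(v)$ and cannot occur on these paths. Hence (2) is equivalent to $N(T_v)\subseteq\mathbf{pa}_{\vec H}(v)$.

Thus $\mathcal I(\vec H)\subseteq\mathcal I(\vec G)^C$ exactly when $\vec H$ contains $F^\pi$. Every admissible $\pi$ extends to a topological order of $\vec G_R$, since no edge leads from $R\setminus A$ into $A$. Deleting edges preserves a topological order, so each $F^\pi$ is inclusion-minimal. All the assertions follow. ∎

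## Appendix C. Proofs of Claims in Section 4

In this appendix $\pi$ is optimal, $H=U^\pi$, and $T_v,K_v$ refer to $\pi$ unless stated otherwise.

**Lemma 14 (Exchange)** *Let $Z$ be a union of sets $T_v$. Let $s\notin Z$ have all its $D$-children in $Z$, and let $Z_s$ be the component of $s$ in $U[Z\cup\{s\}]$. If $N(Z_s)$ is a clique of $H$, then every $H$-neighbor of $s$ outside $Z$ lies in $N(Z_s)$.*

**Proof.** Let $\pi'$ list $A\setminus(Z\cup\{s\})$, then $s$, then $Z$, following $\pi$ within each part. It is admissible because $Z$ and $Z\cup\{s\}$ are closed. We show that $U^{\pi'}\subseteq H$.

For $z\in Z$ the set $T_z$ is unchanged, so all edges of $U^{\pi'}$ meeting $Z$ lie in $H$. The components of $U[Z]$ are sets $T_v$, and their neighborhoods are cliques of $H$. Hence $s$ is adjacent in $H$ to all of $N(Z_s)$, which is its set of earlier neighbors in $U^{\pi'}$.

Finally, take an edge $xy$ of $U^{\pi'}$ with $x,y\notin Z\cup\{s\}$, and a path witnessing it. Every component of $U[Z\cup\{s\}]$ has an $H$-clique as its neighborhood. So each passage of the path through $Z\cup\{s\}$ can be replaced by an edge of $H$. The remaining interior vertices are later than $x$ and $y$ in $\pi$. Thus $xy\in H^\pi=H$.

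Optimality gives $U^{\pi'}=H$, and the claim follows. ∎

### C.1 Proof of Proposition 6

For (b), apply Lemma 14 with $Z=X\setminus W$ and $s=a$. Here $N(Z_s)\subseteq\Omega$ is a clique of $H$, so $b\in N(Z_s)$. Since $b\notin N(a)$, both vertices have a neighbor in the same $X_i$.

For (a), put $S=N(X)$ and assume $S\ne\emptyset$. Then $X$ arose from decomposing a larger block. By (1), some $y\notin N[X]$ is adjacent in $H$ to all of $S$. Let $Y_0$ be the component of $U-S$ containing $y$.

Call a component $Y$ of $U-S$ *low* if all its vertices are later than all vertices of $N(Y)$. A low component equals $T_z$ for its first vertex $z$. The block $X$ is low.

We claim that every sink $s$ of $S$ has a neighbor in $Y_0$ or in a component that is not low. Suppose not, and let $Z$ be the union of the low components other than $Y_0$. It contains all $D$-children of $s$, and $N(Z_s)\subseteq S$. Lemma 14 then contradicts $sy\in H$.

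Choose an inclusion-minimal family $Y_1,\dots,Y_q$ of components that are not low and whose neighborhoods cover the sinks of $S$ outside $N(Y_0)$. By minimality, each $N(Y_j)$ contains a vertex $s_j$ that lies in no other $N(Y_i)$ with $i\ge1$.

Consider two indices with $s_i$ earlier than $s_j$. Let $s'$ be the last vertex of $N(Y_j)$. Since $Y_j$ is not low, we can walk from $s'$ through $Y_j$ until we first meet a vertex $z$ earlier than $s'$. Then $z\in K_{s'}$. Also $s_i\in K_{s'}$, because $S$ is a clique of $H$. Hence $s_iz\in H$, and it is a fill edge because $s_i\notin N(Y_j)$.

Different pairs of indices give different fill edges. Thus $\binom q2\le k$ and $q\le t+1$. The components $Y_0,\dots,Y_q$ are as required. ∎

### C.2 Proof of Lemma 7

Call a candidate head $W$ of $X$ *usable* if $\emptyset\ne W\subseteq X$ and all components $X_i$ of $X\setminus W$ belong to $\mathcal F$. In order of increasing $|X|$, compute
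$$f(X)=\min_{W\text{ usable}}\Big\{|W|\,|N(X)|+\binom{|W|}2+\sum_i f(X_i)\Big\},$$
where $\min\emptyset=\infty$. Report failure unless every component of $U$ has a finite value.

Order each block by listing its minimizing head in a topological order of $D$, followed by the orders of the $X_i$. The resulting order of $A$ is admissible because the $X_i$ are closed. For each block $X$ used, all of $N(X)$ precedes $X$. So the earlier neighbors of $v\in W$ in the elimination graph lie in $N(X)\cup W$. The elimination graph therefore has at most $\sum f(X)$ edges, where the sum runs over the components of $U$.

For the canonical decomposition, the terms of the recursion add up to exactly $|E(H)|$. If that decomposition is listed, the returned order is optimal. ∎

## Appendix D. Proofs of Claims in Section 5

In Lemmas 15–17 and Section D.1, assume $\kappa\le k$ and put $t=\lceil\sqrt{2k}\rceil$. The graph $H=U^\pi$ and the canonical blocks come from an optimal order $\pi$. **The sets $T_v,K_v$, the forest, and the words "earlier" and "later" now refer to the reference order $\sigma$.** Let $H_0=U^\sigma$, and let $Q$ be the set of ends of its fill edges. Thus $|Q|\le2k$.

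**Lemma 15 (Reference cliques)**

*(a) For each nonempty clique $\Omega$ of $H$, some vertex $u$ satisfies $|\Omega\setminus K_u|\le t$.*

*(b) Suppose a subset of $K_u$ is divided into parts with no edges of $U$ between them. The union $M'$ of all parts except a largest one satisfies $M'\subseteq Q$ and $|M'|\le t$.*

*(c) If $z$ is on the path from the root to $u$, then $K_u\cap N_{H_0}[z]$ is an initial segment of $K_u$. As $z$ ranges over $A$, these intersections form at most $\ell+1$ chains under inclusion.*

**Proof.** (a) Choose $u$ to maximize $\omega=|\Omega\cap K_u|$. The $i$th vertex of $\Omega$ has at least $i-\omega$ earlier nonneighbors in $\Omega$. Each such pair is a fill edge of $H$. With $d=|\Omega|-\omega$, we get $d(d+1)/2\le k$.

(b) Every vertex of $M'$ is joined by fill edges of $H_0$ to all vertices in the other parts, and there are at least $|M'|$ of these. Hence $|M'|^2\le2k$.

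(c) Let $z$ be on that path, and let $a$ precede $b$ in $K_u$, with $b\in N_{H_0}[z]$. If $z$ is not later than $b$, then $a,z\in K_b$. Otherwise $a\in K_z$ by (E3). In both cases $a\in N_{H_0}[z]$. These initial segments form one chain.

For any other $z$, the set $T_z$ avoids $K_u$, and the intersection equals $K_u\cap N(T_z)$. It can only shrink as $z$ moves down the forest. This gives one further chain per leaf. ∎

**Lemma 16 (Locality)** *For each vertex $v$, one can compute in polynomial time a set $L(v)$ of at most $\ell(4k+1)+k^2+2k$ vertices with the following property. Let $Z$ be connected, with $N(Z)$ a clique of $H$. Suppose that $v,e\in N(Z)$ are nonadjacent, that $e$ is later than $v$, and that $e$ has a neighbor outside $N[Z]$. Then $e\in K_p$ for some $p\in L(v)$.*

**Proof.** Call a triple $(x,e,y)$ a *gate* if

- $xe$ and $ey$ are edges of $U$, with $x\in N(T_e)$, $y\in T_e$ and $x\notin N(T_y)$; and
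- some path of positive length from $v$ to $x$ meets $N[T_e]$ only in $x$.

On each root-to-leaf path, choose gates $(x_j,e_j,y_j)$ successively. At stage $j$, a gate is eligible if its third vertex is on this path and, when $j>1$, its middle vertex is later than $y_{j-1}$. Choose an eligible gate with the earliest third vertex. Stop after $4k+1$ stages, or when no gate is eligible.

Let $L(v)$ consist of

- all the chosen vertices $y_j$;
- all of $Q$;
- the sets $(N(x)\cap N(y))\setminus N[v]$ of size at most $k$, where $xy$ ranges over the fill edges of $H_0$.

This construction does not use $H$, and it has the stated size.

Now take $Z$ and $e$ as in the statement. Since $e\in K_e$, we may assume $e\notin L(v)$. In particular $e\notin Q$, so $v\notin N[T_e]$. Follow a path from $v$ through $Z$ to $e$, and let $x$ be its first vertex in $N[T_e]$. Then $x\in Z\cap N(T_e)$. Since $e\notin Q$, the pair $xe$ is an edge of $U$.

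Let $y$ be a neighbor of $e$ outside $N[Z]$. All common neighbors of $x$ and $y$ lie in $N(Z)$, so at most $k$ of them lie outside $N[v]$. If $xy$ were an edge of $H_0$, it would be a fill edge, and we would have $e\in L(v)$. So $xy\notin H_0$. It follows that $y\notin K_e$, hence $y\in T_e$, and that $x\notin N(T_y)$. Thus $(x,e,y)$ is a gate.

Consider a root-to-leaf path through $y$. Suppose some chosen $y_j$ is not earlier than $e$, and take the least such $j$. Our gate was eligible at stage $j$, so $y_j$ lies on the forest path from $e$ to $y$. Then $e\in K_{y_j}$ by (E3), as required.

Otherwise our gate was eligible at every stage. Then $4k+1$ gates were chosen, and $e\in T_{y_j}$ for all $j$. For each $j$, form a cycle in $H$ from the gate's path from $v$ to $x_j$, the edges $x_je_j$ and $e_jy_j$, a path in $T_{y_j}$ to $e$, and the edge $ev$. Some vertex $z$ of this cycle forms a triangle with $x_je_j$ in $H$. If $z$ is on the first path, then $ze_j\notin U$. If $z\in T_{y_j}$, then $zx_j\notin U$. So $x_j$ or $e_j$ is an end of a fill edge of $H$.

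The $e_j$ are distinct. So are the $x_j$, because for $j'>j$ the vertex $x_{j'}$ has the neighbor $e_{j'}\in T_{y_j}$, whereas $x_j$ has no neighbor there. Each of the at most $2k$ ends of fill edges therefore serves at most two indices. This contradicts the existence of $4k+1$ gates. ∎

**Lemma 17 (Pools)** *For each vertex $u$, one can compute in polynomial time at most $n^3$ sets, called pools, each of size $(k\ell+1)^{O(1)}$, with the following property. Let $\Omega$ be a clique of $H$ with $|\Omega\setminus K_u|\le t$. Suppose $\emptyset\ne B\subseteq\Omega$ satisfies:*

*(i) for any two nonadjacent vertices of $B$, there is a connected $Z$ with $N(Z)\subseteq\Omega$ such that both lie in $N(Z)$ and both have neighbors outside $N[Z]$;*

*(ii) if $Z$ is a component of $U-\Omega$, every vertex of $B\cap N(Z)$ has a neighbor outside $N[Z]$.*

*Then some pool contains $B\setminus K_u$.*

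**Proof.** For each triple of vertices $v_1,v_2,v_3$, put
$$L=\{v_1,v_3\}\cup L(v_2)\cup L(v_3),\qquad G_p=K_p\setminus(K_u\cup Q)\quad(p\in L).$$
The pool of this triple is the union of $Q$ and all sets $G_p\cap N[z]$ of size at most $t$, for $p\in L$ and $z\in A$. Since $G_p$ avoids $Q$, it is a clique of $U$, and $G_p\cap N[z]=G_p\cap N_{H_0}[z]$. By Lemma 15(c), the pool has at most $2k+|L|(\ell+1)t$ vertices.

We first choose a triple with $B\subseteq\bigcup_{p\in L}K_p$. If $B$ is a clique of $H_0$, let $v_1$ be its last vertex. Otherwise let $v_3$ be the first vertex of $B$ with an earlier $H_0$-nonneighbor $v_2\in B$, and let $v_1$ be the predecessor of $v_3$ in $B$. The vertices of $B$ before $v_3$ lie in $K_{v_1}$. A vertex after $v_3$ cannot be adjacent to both $v_2$ and $v_3$, by (E1). It is therefore covered by (i) and Lemma 16.

It remains to show that each $e\in B\cap G_p$ lies in this pool. Note that $|G_p\cap\Omega|\le t$. If $G_p\subseteq\Omega$, take $z=e$. Otherwise $G_p\setminus\Omega$ lies in one component $Z$ of $U-\Omega$, and $e\in N(Z)$. By (ii), take a neighbor $z$ of $e$ outside $N[Z]$. In either case
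$$e\in G_p\cap N[z]\subseteq G_p\cap\Omega.\qquad ∎$$

### D.1 Proof of Proposition 8

*Blocks.* We list the components of $U$ directly. Let $X$ be any other canonical block. Suppose a set $B^*$ avoids $X$ and contains all sinks of $N(X)$. Then $\mathbf{An}(B^*)$ contains $N(X)$, and it avoids $X$ because $X$ is closed. Hence $X$ is a component of $U-\mathbf{An}(B^*)$. We give a short description of such a set.

Put
$$Y=A\setminus N[X],\qquad S=N(Y),\qquad \bar X=N[X]\setminus S.$$
By Proposition 6(a), $S\subseteq N(X)$ contains all sinks of $N(X)$. The set $\bar X\supseteq X$ is connected, with $N[\bar X]=N[X]$ and $N(\bar X)=S$. Every vertex of $S$ has a neighbor in $X$ and one in $Y$. So conditions (i) and (ii) of Lemma 17 hold for $\Omega=B=S$.

Choose $u$ for $S$ by Lemma 15(a), and write $K=K_u$. Then $M=S\setminus K$ consists of at most $t$ vertices of one pool. Let $M'$ be the smaller of $K\cap\bar X$ and $K\cap Y$. By Lemma 15(b), it consists of at most $t$ vertices of $Q$. Put
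$$K'=(K\setminus M')\cup M\supseteq S.$$
If $M'=K\cap\bar X$, we can take $B^*=K'$.

Suppose instead that $M'=K\cap Y$. Then $K'$ avoids $Y$, so every component of $U[Y]$ is a component of $U-K'$. Let $Q^+$ consist of $Q$, the leaves, and the forest parents of the vertices of $M$. It has at most $2k+\ell+t$ vertices. Among the at most $t+2$ components given by Proposition 6(a), let $Y^*$ be the union of those that meet $Q^+$. Given $K'$, the set $Y^*$ is specified by at most $t+2$ vertices of $Q^+$.

Let $Y'$ be one of the remaining components. We claim that it lies on the path from the root to $u$. If not, take the last vertex $z\in Y'$ off that path. Since $z\notin Q^+$, it has a forest child $z'\notin M$, and $zz'\in U$. The vertex $z'$ is also off the path, so $z'\notin K$. Thus $z'\in Y'$, contradicting the choice of $z$.

These remaining components avoid $Q$, and hence avoid $K\subseteq K'\cup Q$. By Lemma 15(c), their neighbors in $K$ form an initial segment $I$ of $K$. Their other neighbors lie in $M$. We can therefore take
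$$B^*=M\cup I\cup N(Y^*).$$

Try all choices of $u$, the pool, $M$, $M'$, the vertices specifying $Y^*$, and $I$. For both formulas for $B^*$, list the components of $U-\mathbf{An}(B^*)$. These are blocks. The resulting family $\mathcal F$ has size $(k\ell+1)^{O(\sqrt k)}n^{O(1)}$ and contains every canonical block.

*Heads.* Let $X$ be canonical with head $W$. Put $\Omega=N(X)\cup W$, and let $B$ be the set of sinks of $W$. Since $X$ is closed, a vertex of $B$ has no $D$-child in $\Omega$. It is thus a sink of every $N(X_i)$ containing it, and has a neighbor outside $N[X_i]$ by Proposition 6(a). The components of $U-\Omega$ adjacent to $B$ are among the $X_i$. This proves condition (ii) of Lemma 17. Together with Proposition 6(b), it also proves (i).

Choose $K=K_u$ for $\Omega$ by Lemma 15(a). Then $M=B\setminus K$ consists of at most $t$ vertices of one pool. Let $X_1$ be a component of $X\setminus W$ with the largest intersection with $K$, or the empty set if $W=X$. By Lemma 15(b), the set $M'=K\cap(X\setminus(W\cup X_1))$ consists of at most $t$ vertices of $Q$. Now
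$$B'=M\cup\big((K\cap X)\setminus(X_1\cup M')\big)$$
satisfies $B\subseteq B'\subseteq W$. Since $X\setminus W$ is closed, $W=X\cap\mathbf{An}(B')$.

Trying all $u$, pools, $M$, $M'$ and $X_1\in\mathcal F\cup\{\emptyset\}$ lists every canonical head within the stated time. ∎

### D.2 Proof of Proposition 9

In Step 1, a chordal completion can be recovered from the decision algorithm by testing one added edge at a time. Reversing a perfect elimination order of that completion gives $\sigma$, by (E1).

Every order produced in round $i$ is admissible for $D_i$, and its fill is checked. So the algorithm rejects when $\kappa>k$. If $\kappa\le k$, then $\kappa(U,D_i)\le k$ for every $i$. We check that the two rules preserve what is needed.

For Rule 1, restricting an order to an induced subgraph cannot increase its fill. Appending the deleted vertex preserves admissibility and creates no fill. So the optimum is unchanged, and optimal orders extend to optimal orders.

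For Rule 2, any order with fill at most $k$ must fill $ab$. Otherwise chordality would force it to fill every nonadjacent pair of common neighbors. Such an order has the same elimination graph on $U+ab$, where its fill is smaller by one. For an arbitrary order, the fill on $U$ is at most one more than the fill on $U+ab$. Hence, if the optimum was at most $k$, it falls by exactly one, and optimal orders of the new instance are optimal for the old one.

Under both rules the reference order keeps fill at most $k$. By Proposition 8 and Lemma 7, each round therefore returns an optimal order when $\kappa\le k$.

It remains to bound the number of leaves of the reference forest after reduction. In round $i$, the reference order violates at most one element of $D_i$. So all leaves but at most one have no $D_i$-child. By Rule 1, each such leaf has two nonadjacent neighbors $a,b$. Both are earlier, so $ab$ is one of the at most $k$ reference fill edges.

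Leaves are pairwise nonadjacent. By Rule 2, if $q$ leaves share the same pair $ab$, then $\binom q2\le k$. Thus $\ell\le k(k+1)+1$, and Proposition 8 gives the running time. ∎

### D.3 Proof of Proposition 11

Let $\sigma$ be the assumed order, and define $H_0$, $Q$ and $K_w$ from it as before. Consider steps
$$X=X_0,\ X_1,\ \dots,\ X_m$$
of total price at most $k$, where step $i$ is made at $v_i$. Let $p_i$ be a cheapest vertex entering at step $i$, and let $w_i$ be its price.

Put $J=\lceil\log_2(k+1)\rceil$. For $0\le j\le J$, let $i(j)$ be the last step with $w_i<2^j$, or $0$ if there is none. Put $Z_j=X_{i(j)}$. Then $Z_J=X_m$, and
$$|N[X_m]\setminus N[Z_j]|\le k/2^j.\tag{3}$$
We count the possibilities for $Z_0,\dots,Z_J$ in turn.

*The first block.* If $i=i(0)>0$, then $N(X_{i-1})\subseteq N(p_i)$ and $p_i\notin N[X_{i-1}]$. So $X_{i-1}$ is the component of $U-N[p_i]$ containing $X_0$. Hence $p_i$ and $v_i$ determine $Z_0$, which has at most $n^2+1$ possibilities. Fix one of them.

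*The vertices that can still enter.* Let $\mathcal C$ be the family of connected sets $Z\supseteq Z_0$ with $|N[Z]\setminus N[Z_0]|\le k$. Put
$$P=\bigcup_{Z\in\mathcal C}N[Z]\setminus N[Z_0].$$
By (3), every vertex entering after step $i(0)$ lies in $P$.

We bound $P$ using the subtree representation of a chordal graph (Gavril, 1974). By (E3), $\tau(z)=\{w:z\in K_w\}$ is connected in the reference forest. By (E1), two such sets meet exactly when their vertices are equal or adjacent in $H_0$.

For $Z\in\mathcal C$, the set $\tau(Z)=\bigcup_{z\in Z}\tau(z)$ is connected and contains $\tau(Z_0)$. The union of all these sets is a tree with one top vertex and at most $\ell$ bottom vertices. Choose at most $\ell+1$ sets $\tau(Z)$ covering these extreme vertices. Their union is connected, so it is the whole tree. Every vertex of $P$ therefore lies in $N_{H_0}[Z]\subseteq N[Z]\cup Q$ for one of the chosen $Z$. This gives
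$$|P|\le(\ell+3)k.$$

There are also few distinct sets $N[v]\cap P$. For $v\notin Q$, this set records which $\tau(p)$, $p\in P$, meet $\tau(v)$. On each root-to-leaf path these sets are intervals or empty. The intervals meeting a given interval are determined by how many end before it and how many begin after it. So there are at most $2k+(|P|+2)^{2\ell}$ distinct sets $N[v]\cap P$.

*From $Z_{j-1}$ to $Z_j$.* Either the two blocks coincide, or $i=i(j)>i(j-1)$. In the second case, specify $p=p_i\in P$. We recover $X_{i-1}$ by yes/no questions, adapting the count of connected sets in Fomin and Villanger (2012).

Start with $Z=Z_{j-1}$. Take the first vertex $v$, in a fixed order, that is available for $Z$, is not adjacent to $p$, and has not been rejected. Ask whether $v\in X_{i-1}$. If so, replace $Z$ by $Z^v$. If not, reject $v$. Repeat until no such vertex remains.

Since $X_{i-1}$ is saturated, we always have $Z\subseteq X_{i-1}$. Equality holds at the end. To see this, suppose $X_{h-1}\subseteq Z$ with $i(j-1)<h<i$. The vertex $v_h$ lies in $X_{i-1}$, so it is neither adjacent to $p$ nor rejected. If $v_h\notin Z$, it would be available and the procedure would continue. Thus $v_h\in Z$, and saturation gives $X_h\subseteq Z$. Induction on $h$ proves the equality.

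Each positive answer enlarges $N[Z]$. By (3), there are at most $a_j=\lfloor k/2^{j-1}\rfloor$ of them. Each rejected vertex lies in $N(X_{i-1})\setminus N(p)$, so there are at most $b_j=2^j$ negative answers. No complete answer string is a proper prefix of another. Padding each to exactly $a_j$ positive and $b_j$ negative answers shows that $X_{i-1}$ has at most $\binom{a_j+b_j}{a_j}$ possibilities.

Finally, $X_{i-1}$ and $N[v_i]\cap P$ determine $N[Z_j]$, and hence $Z_j$.

*The total.* We have shown that
$$|\mathcal R_k(X)|\le(n^2+1)\prod_{j=1}^J\left[(k\ell+1)^{O(\ell)}\binom{a_j+b_j}{a_j}\right].$$
For fixed $\ell$, the first factors contribute $2^{O(\log^2(k+1))}$.

Put $\mu_j=\min(a_j,b_j)$ and $\nu_j=\max(a_j,b_j)$, so that $\mu_j\nu_j\le2k$. Since $\ln(2ex)\le3x^{1/3}$ for $x\ge1$,
$$\ln\binom{a_j+b_j}{a_j}\le\mu_j\ln\frac{2e\nu_j}{\mu_j}\le3(2k\mu_j)^{1/3}.$$
Moreover $\mu_j\le\min(2^j,2k/2^j)$. Summing two geometric series gives $\sum_j\mu_j^{1/3}=O(k^{1/6})$. The binomial factors therefore contribute $2^{O(\sqrt k)}$. ∎

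### D.4 Proof of Proposition 12

The forest of any admissible order has at most $c$ leaves. Indeed, a leaf has no $D$-child and is an ancestor of $C$ in $\vec G$, so it has a child in $C$. Distinct leaves are nonadjacent in $U$ and cannot share such a child.

For a given $k\ge1$, start with $\mathcal F_0=\emptyset$. Form $\mathcal F_{h+1}$ from $\mathcal F_h$ by adding $\mathcal R_k(X)$ for every block of the form
$$X=\big\langle N[v]\cup N[X_1]\cup\dots\cup N[X_r]\big\rangle,\qquad v\in A,\quad 0\le r\le c,\quad X_i\in\mathcal F_h.\tag{4}$$
Such blocks are saturated. Apply Lemma 7 to $\mathcal F=\mathcal F_{2c}$, with all sets $X\setminus(X_1\cup\dots\cup X_r)$, where $r\le c$ and $X_i\in\mathcal F$, as candidate heads.

We claim that $\mathcal F$ contains every canonical block when $k\ge\kappa$. Let $X$ be canonical, and let $v$ be the last vertex of its head $W$ in the optimal order. There are $r\le c$ components $X_i$ of $X\setminus W$, since each contains a leaf. Proposition 6(b) gives
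$$N[X]=N[v]\cup N[X_1]\cup\dots\cup N[X_r].$$
As $X$ is saturated, it is given by the formula in (4).

Call $X$ *plain* if every vertex of $W$ has exactly one forest child. In that case $r=1$, the vertex $v$ is available for $X_1$, and $X=X_1^v$. Both $N(X_1)$ and the entering vertices lie in the clique $\Omega$ of $H$. So the price of an entering vertex counts fill edges of $H$ joining it to vertices already in $N[X_1]$. Along consecutive plain blocks no edge is counted twice, and the total price is at most $\kappa$.

The forest has at most $c$ leaves and at most $c$ branching vertices. Hence at most $2c$ canonical blocks are not plain. Every canonical block is reached through plain blocks from one that is not plain. By induction, a canonical block containing at most $h$ non-plain canonical blocks belongs to $\mathcal F_h$. This proves the claim, and the canonical heads are then listed as well.

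Try $k=1,2,\dots$, and stop when the returned order has fill at most $k$. This first happens at $k^*=\max(\kappa,1)$, and the order is then optimal.

For every $k$ tried, $\mathcal R_k(X)\subseteq\mathcal R_{k^*}(X)$. Proposition 11, applied with an optimal order, bounds its size by $\rho=2^{O(\sqrt{k^*})}n^2$. A shortest-path search over steps generates it in time polynomial in $n$ and $\rho$. Finally,
$$|\mathcal F_{h+1}|\le|\mathcal F_h|+n\rho\,(|\mathcal F_h|+1)^c.$$
There are $2c$ rounds, so the total time is $2^{O(\sqrt\kappa)}n^{O(1)}$ for fixed $c$. ∎

## Appendix E. Proofs of Claims in Section 6

### E.1 Proof of Proposition 13

(a) Discard isolated vertices. Replace each edge $xy$ by $x\to c_{xy}\leftarrow y$, and condition on all the $c_{xy}$. Then $U$ is the given graph and $D=\emptyset$.

(b) Given a bipartite graph with sides $B_1,B_2$, it is NP-hard to find the fewest added edges between the sides that make the neighborhoods of the vertices of $B_2$ nested (Yannakakis, 1981). We adapt Yannakakis's reduction from this problem to minimum fill-in.

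Direct all edges from $B_1$ to $B_2$. Add a vertex $q$ with parent set $B_1$ and a vertex $z$ with parent set $B_2\cup\{q\}$. Let $C=\{z\}$. Then $U$ is the bipartite graph with both sides completed to cliques and with $q$ adjacent to every other vertex.

In a chordal supergraph of $U$, the neighborhoods in $B_1$ of the vertices of $B_2$ are nested, since two incomparable ones give a chordless four-cycle. Conversely, take a nested completion. List $B_1$, then $q$, then $B_2$ by decreasing neighborhood. This order is admissible, and the earlier neighbors of every vertex form a clique in the completed graph. By (E1), $\kappa$ equals the bipartite optimum.

(c) For each vertex $i$ of $\Gamma$, create $p_i\to a_i\to c_i\leftarrow b_i$. For each arc $i\to j$, create $b_i\to d_{ij}\to a_j$. Let $C$ consist of all $c_i$ and $d_{ij}$. The resulting graph is a DAG, and $U$ is the disjoint union of the paths $p_i-a_i-b_i$. The fill of an admissible order is the size of
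$$S=\{i:b_i\text{ precedes }a_i\}.$$
In particular, $\kappa=0$.

A topological order of $\vec G$ also puts $b_i$ before $a_j$ for every arc $i\to j$. If $i\notin S$, then $a_i$ precedes $a_j$. Hence $\Gamma-S$ is acyclic.

Conversely, let $S$ be any set for which $\Gamma-S$ is acyclic. List all the $p_i$, then the $b_i$ with $i\in S$, then the pairs $a_i,b_i$ along a topological order of $\Gamma-S$, and then the $a_i$ with $i\in S$. Insert the vertices $d_{ij}$ directly after $b_i$, and put the $c_i$ last. This is a topological order of $\vec G$ whose restriction to $A$ has fill $|S|$. Proposition 2 completes the proof. ∎
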